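\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1.}\ }
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\err}{err}

\title{Near-Optimal Multiplier Control of Stochastic Gradient Descent\\ under Sampled Convex Constraints}
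\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lagrangian methods run stochastic gradient descent (SGD) on the decision variable and set the multipliers by feedback from sampled constraint values. Many feedback laws have been proposed, and we ask how accurate the best one can make the current iterate. We answer this up to logarithmic factors for projected SGD on convex problems with a KKT point, Lipschitz constraints, a Lipschitz or smooth objective, and bounded-variance samples. Suppose the stepsizes satisfy $\sum_n\alpha_n^2\le1$ and a regularity condition, which holds for all log-concave schedules of polynomial range. Then the best worst-case expected suboptimality plus violation of the $k$-th iterate has order $(1+\sum_{n<k}\alpha_n)^{-1}+\sqrt{P_k}$, where $P_{k+1}=P_k/(1+P_k)+\alpha_k^2$ is the variance of a scalar Kalman filter. The lower bound holds on a two-variable linear program, for every causal controller that observes only sampled constraint values. The upper bound is attained at all iterations by a single controller with logarithmically many residual-driven memories. It uses one sample per step and leaves the primal update unchanged. In this model the best final error after $T$ steps is $\widetilde\Theta(T^{-1/3})$ for constant stepsizes, $\widetilde\Theta(T^{-2/5})$ for linear decay, $\widetilde\Theta(T^{-3/7})$ for cosine decay, and $\widetilde\Theta(T^{-1/2})$ for exponential decay. The best cumulative error without cancellation is $\widetilde\Theta(T^{3/5})$.
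\end{abstract}

\section{Introduction}
\label{sec:intro}

Safety, fairness, and budget requirements are often written as constraints on expectations and enforced through a Lagrangian. The decision variable follows SGD on the objective plus a weighted sum of the constraints, while a separate rule adjusts the weights from sampled constraint values. This rule is a feedback controller, and SGD is its plant. Dual ascent, augmented Lagrangian updates, PID and $\nu$PI control \citep{stooke,sohrabi}, and the Residual-Controlled Multiplier Learning (RCML) of \citet{rcml} are different controllers for this plant.

These designs aim to keep the \emph{current} iterate nearly feasible and nearly optimal despite noisy feedback. \citet{rcml} place them in a common interface and ask which signal should drive the multiplier. For strongly convex objectives and affine constraints, they bound a stopped, time-averaged squared residual by $O(T^{-1/2})$ plus a noise floor that persists at fixed batch size. \citet{bias} show that sampling can shift the equilibria, and they recover asymptotic convergence by filtering. These results leave open what the best controller in the interface can achieve.

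This paper determines that limit for convex problems. Let $\alpha_n$ be the SGD stepsizes and $t_k=\sum_{n<k}\alpha_n$. For regular schedules with $\sum_n\alpha_n^2\le1$ (Definition~\ref{def:schedule}), the best worst-case expected error of the $k$-th iterate equals
\begin{equation}
\label{eq:law}
\frac1{1+t_k}+\sqrt{P_k},
\qquad\text{where}\qquad
P_0=0,\quad P_{k+1}=\frac{P_k}{1+P_k}+\alpha_k^2,
\end{equation}
up to logarithmic factors and the regularity constant. The first term is an optimization error that SGD incurs even without constraints. The second is the error of a scalar Kalman filter that tracks one constraint value while gradient noise moves it. We call this a separation theorem, by analogy with linear-quadratic control. Nonsmoothness, degeneracy, changes of the active set, and interactions among constraints add only logarithmic factors.

Table~\ref{tab:rates} lists some consequences. Linear decay gives the optimal $T^{-1/2}$ last-iterate rate for unconstrained SGD \citep{defazio}. With one sampled constraint, no controller can make it better than $T^{-2/5}$ in the worst case. Exponential decay restores the rate $T^{-1/2}$ up to logarithms.

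\begin{table}[ht]
\centering
\caption{Best worst-case expected error of the final iterate of projected SGD on the convex class of Definition~\ref{def:class}, over all multiplier controllers and all peak stepsizes $a$ (Corollary~\ref{cor:rates}).}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Schedule & $\alpha_n$ & Near-optimal $a$ & Final error\\
\midrule
Constant & $a$ & $T^{-2/3}$ & $\widetilde\Theta(T^{-1/3})$\\
Linear decay & $a(1-n/T)$ & $T^{-3/5}$ & $\widetilde\Theta(T^{-2/5})$\\
Cosine decay & $a\cos^2(\pi n/(2T))$ & $T^{-4/7}$ & $\widetilde\Theta(T^{-3/7})$\\
Exponential decay & $a(1-a^2)^n$ & $\sqrt{(\log T)/T}$ & $\widetilde\Theta(T^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

The upper bound is the main part of the work and is obtained in three steps. 1) We replace the single memory of RCML by a bank of memories with rates $1/2,1/4,1/8,\ldots$, each driven by its own pressure-memory residual. 2) We prove that the resulting primal--dual flow smooths perturbations almost as fast as a convex gradient flow, although damping is added only on the dual side. 3) We compare the stochastic iterates with copies of this flow started at geometrically spaced earlier times.

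The paper makes three contributions.
\begin{itemize}
\item We give a multiplier controller with an explicit last-iterate bound for every schedule with $\sum_n\alpha_n^2\le1$ (Theorem~\ref{thm:upper}). It requires convexity, Lipschitz constraints, a KKT point, and second-moment bounds. It requires no smoothness, strong convexity, strict complementarity, or stopping time, and it has no noise floor at batch size one.
\item We show that for regular schedules this controller is worst-case optimal at every iteration, up to logarithms and the regularity constant. The comparison includes controllers that know the problem and the whole schedule (Theorem~\ref{thm:main}).
\item We derive the exponents in Table~\ref{tab:rates}. We also show that the optimal cumulative error is $\widetilde\Theta(T^{3/5})$, even if the controller may choose the stepsizes from the constraint feedback (Theorem~\ref{thm:cumulative}).
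\end{itemize}

\section{Related Work}
\label{sec:related}

Three lines of work bear on our result: guarantees for stochastic constrained problems, the design of multiplier feedback, and the theory of monotone flows.

\paragraph{Averaged and last-iterate guarantees}
Averaged iterates of stochastic primal--dual methods have error $O(T^{-1/2})$ \citep{nemirovski,boob}. Regret and violation of order $\sqrt T$ are available when errors of opposite signs may cancel over time \citep{yu}, a weakness that \citet{efroni} highlight for safe reinforcement learning. Without functional constraints, the last iterate of subgradient methods is well understood \citep{shamir,zamani,defazio}. For smooth stochastic saddle problems, \citet{chen} obtain a near-optimal gradient norm by anchoring both variables at geometrically spaced scales, following \citet{allenzhu}. \citet{zheng} and \citet{kim} prove last-iterate rates for single-loop methods. These saddle-point methods alter the primal update. We keep that update fixed and optimize over the multiplier rule, separately for each stepsize schedule.

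\paragraph{Feedback design for multipliers}
PI-type multiplier updates are used to suppress oscillations \citep{stooke,sohrabi}, and \citet{ramirez} relate them to the augmented Lagrangian. We take the interface, and the use of a pressure-memory residual to update the memory, from \citet{rcml}. The closest dynamics to ours are those of \citet{you}, who couple each variable to one virtual copy through a quadratic term, and of \citet{yamashita}, who insert passive linear compensators. Both prove asymptotic convergence of deterministic flows. Geometrically spaced first-order filters are a classical approximation of fractional-order controllers \citep{oustaloup}. Our contribution is the quantitative analysis of such a bank in a nonsmooth stochastic loop, together with the matching lower bound.

\paragraph{Monotone flows and filtering}
The gradient flow of a convex function has a regularizing effect: its speed at time $t$ is at most the speed at any reference point plus the initial distance to that point divided by $t$ \citep[Th\'eor\`eme~3.2]{brezis}. Saddle flows lack this property because they can rotate. Proposition~\ref{prop:smoothing} restores it up to logarithms. Its proof uses the saddle function as a mixed potential, an idea of \citet{brayton}. The comparison of discrete iterations with monotone flows is classical \citep{peypouquet}, and our use of earlier iterates as reference points is in the spirit of \citet{shamir}. The lower bound rests on the standard fact that feedback does not change the error variance of the filter of \citet{kalman}.

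\section{Problem Statement and Preliminaries}
\label{sec:problem}

\subsection{Convex Problems with Sampled Constraints}

We consider
\begin{equation}
\label{eq:problem}
\min_{x\in\cX}\ f(x)\qquad\text{s.t.}\qquad c(x)=(c_1(x),\ldots,c_m(x))^\top\le0,
\end{equation}
where $\cX\subseteq\R^N$ is nonempty, closed, and convex, and $f,c_1,\ldots,c_m:\R^N\to\R$ are convex. Norms are Euclidean, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. At a point $x$, a sample $\xi$ gives estimates $\hat g(x;\xi)$, $\hat c(x;\xi)$, and $\widehat J(x;\xi)$ of an objective subgradient, the constraint values, and the constraint Jacobian. The three estimates may be correlated.

\begin{definition}[Problem class]
\label{def:class}
Fix $R\ge2$. The class $\cP_R$ consists of the problems \eqref{eq:problem}, in any dimensions $N$ and $m$, with a sampling oracle and an initial point $x_0\in\cX$, that satisfy the following conditions.
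\begin{enumerate}
\item[(A1)] There is a KKT pair $(x^\star,u^\star)$. That is, $u^\star\ge0$, $c(x^\star)\le0$, $\langle u^\star,c(x^\star)\rangle=0$, and $x^\star$ minimizes $f+\langle u^\star,c\rangle$ over $\cX$. Moreover, $\|x_0-x^\star\|$, $\|u^\star\|$, and $\|c(x^\star)\|$ are at most $R$.
\item[(A2)] The map $c$ is $1$-Lipschitz.
\item[(A3)] At every $x\in\cX$, we have $\E\hat g\in\partial f(x)$ and $\E\hat c=c(x)$, and row $i$ of $\E\widehat J$ lies in $\partial c_i(x)$. For all $y\in\R^m$,
\[
\|\hat g\|_{L^2}\le R+\|x-x^\star\|,\qquad
\|\hat c-c(x)\|_{L^2}\le R,\qquad
\|\widehat J^\top y\|_{L^2}\le\|y\|.
\]
\end{enumerate}
\end{definition}

The unit constants fix the scales of $f$ and $c$. The growth allowed for $\hat g$ covers both Lipschitz and smooth objectives. We measure a decision by
\[
\err(x)=[f(x)-f(x^\star)]_++\|[c(x)]_+\|.
\]

\subsection{The Multiplier-Control Interface}

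Fix a horizon $T\ge2$ and deterministic stepsizes $\alpha_0,\ldots,\alpha_{T-1}\ge0$. Let $\hat g_k,\hat c_k,\widehat J_k$ be the estimates at $x_k$ from a fresh independent sample. The primal learner is projected SGD,
\begin{equation}
\label{eq:sgd}
x_{k+1}=\Pi_{\cX}\bigl(x_k-\alpha_k(\hat g_k+\widehat J_k^\top\lambda_k)\bigr).
\end{equation}

\begin{definition}[Multiplier controller]
A controller chooses the pressure $\lambda_k\in\R^m$ as a measurable function of $\hat c_0,\ldots,\hat c_k$ and an independent random seed. The \emph{control limit} of the schedule at iteration $k$ is
\[
\cV_k=\sup_{\text{problems in }\cP_R}\ \inf_{\text{controllers}}\ \E\err(x_k).
\]
\end{definition}

The infimum is inside the supremum, so the controller may be tailored to the problem, the schedule, and $k$. The definition includes dual ascent, PID and $\nu$PI rules, and every variant in \citet{rcml}, with or without filtering and adaptive scaling.

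\subsection{Stepsize Schedules}

For $0\le n\le k\le T$, write
\[
t_k=\sum_{j<k}\alpha_j,\qquad
\tau_{n,k}=t_k-t_n,\qquad
Q_{n,k}=\sum_{j=n}^{k-1}\alpha_j^2,\qquad
\Gamma_k=\max_{0\le n\le k}\frac{\sqrt{Q_{n,k}}}{1+\tau_{n,k}}.
\]
The Kalman variance $P_k$ is defined by \eqref{eq:law}. It is nondecreasing in each stepsize.

\begin{definition}[Admissible and regular schedules]
\label{def:schedule}
A schedule is \emph{admissible} if $Q_{0,T}\le1$. For $\kappa\ge1$, it is \emph{$\kappa$-regular} if
\[
(k-n)\,Q_{n,k}\le\kappa\,\tau_{n,k}^2
\qquad\text{whenever } 0\le n<k\le T\text{ and }t_n\ge t_k/2.
\]
\end{definition}

The ratio $\tau_{n,k}^2/Q_{n,k}$ is the effective sample size of a stepsize-weighted window. Regularity says that it is at least a fraction $1/\kappa$ of the window length.

\subsection{Monotone Flows}

We use two published results, both in finite dimension.
\begin{enumerate}
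\item[(F1)] \citep{rockafellar} Let $\cL(x,q)$ be finite, continuous, and convex--concave on a product of two nonempty closed convex sets. Assign to $(x,q)$ all pairs $(a_x,a_q)$ in which $a_x$ is a subgradient of $\cL(\cdot,q)$ and $a_q$ is a subgradient of $-\cL(x,\cdot)$, each relative to its set. This operator is maximal monotone.
\item[(F2)] \citep[Th\'eor\`eme~3.1]{brezis} Let $\cA$ be maximal monotone, and let $\cA^0z$ be the least-norm element of $\cA z$. For each $z$ in the domain, there is a unique Lipschitz curve $z(t)=S_tz$ in the domain with $z(0)=z$ and $-\dot z(t)\in\cA z(t)$ almost everywhere. Its right derivative exists for every $t\ge0$ and equals $-\cA^0z(t)$. This derivative is right-continuous, and its norm is nonincreasing.
\end{enumerate}

\section{Methodology}
\label{sec:method}

\subsection{Multiscale Residual Memory}

The controller keeps a pressure $\lambda$ and $\ell=\lceil\log_2T\rceil$ memories $u^1,\ldots,u^\ell\in\R^m$. Memory $j$ has rate $\omega_j=2^{-j}$ and residual $d^j=\lambda-u^j$.

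\begin{algorithm}[ht]
\caption{Multiscale residual control}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Initial states $\lambda_0=u_0^1=\cdots=u_0^\ell=0$.
\FOR{$k=0,\ldots,T-1$}
\STATE Apply $\lambda_k$ in the primal step \eqref{eq:sgd} and observe $\hat c_k$.
\STATE Form the residuals $d_k^j=\lambda_k-u_k^j$ for $j=1,\ldots,\ell$.
\STATE Update the pressure: $\lambda_{k+1}=\bigl[\lambda_k+\alpha_k\bigl(\hat c_k-\sum_j\omega_jd_k^j\bigr)\bigr]_+$.
\STATE Update the memories: $u_{k+1}^j=u_k^j+\alpha_k\omega_jd_k^j$ for $j=1,\ldots,\ell$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each memory follows the finite-gain tracking law of RCML. The pressure is a filtered version of the RCML pressure $[u+\rho\hat c]_+$, with $u$ replaced by a weighted mean of the memories. The sample is multiplied by $\alpha_k$ before the projection is applied, which avoids the persistent bias of projecting a raw sample. The controller costs $O(m\log T)$ operations per step and uses neither $R$ nor future stepsizes.

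\subsection{Saddle Structure of the Closed Loop}

Write $q=(\lambda,u^1,\ldots,u^\ell)$ and $z=(x,q)\in\cZ=\cX\times\R_+^m\times\R^{m\ell}$. The function
\[
\cL(z)=f(x)+\langle\lambda,c(x)\rangle-\frac12\sum_{j=1}^\ell\omega_j\|d^j\|^2
\]
is convex in $x$ and concave in $q$ on $\cZ$. Its operator $\cA$ from (F1) has domain $\cZ$. The set $\cA z$ consists of the vectors
\begin{equation}
\label{eq:operator}
\Bigl(a_x,\ \ -c(x)+\sum_j\omega_jd^j+\nu,\ \ -\omega_1d^1,\ldots,-\omega_\ell d^\ell\Bigr),
\end{equation}
where $a_x$ is a subgradient of $f+\langle\lambda,c\rangle$ at $x$ relative to $\cX$, and $\nu\le0$ satisfies $\langle\nu,\lambda\rangle=0$. The Lagrangian part is monotone, so the quadratic part gives
\begin{equation}
\label{eq:monotone}
\langle a-a',z-z'\rangle\ge\sum_j\omega_j\|d^j-d'^j\|^2
\qquad\text{for } a\in\cA z,\ a'\in\cA z'.
\end{equation}
The point $z^\star=(x^\star,u^\star,\ldots,u^\star)$ satisfies $0\in\cA z^\star$. We write $S_t$ for the flow of $\cA$ and call $s(z)=\|\cA^0z\|$ the \emph{speed} at $z$.

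Together, \eqref{eq:sgd} and Algorithm~\ref{alg:main} read
\begin{equation}
\label{eq:loop}
z_{k+1}=\Pi_{\cZ}(z_k-\alpha_k\hat F_k),\qquad
\hat F_k=\Bigl(\hat g_k+\widehat J_k^\top\lambda_k,\ -\hat c_k+\sum_j\omega_jd_k^j,\ (-\omega_jd_k^j)_j\Bigr).
\end{equation}
Let $\E_k$ denote expectation given the samples before step $k$. The pressure $\lambda_k$ is nonnegative and determined by those samples, so $F_k:=\E_k\hat F_k\in\cA z_k$.

\section{Theoretical Analysis}
\label{sec:theory}

Sections~\ref{sec:energy} and~\ref{sec:smoothing} study the deterministic flow. Section~\ref{sec:upper} transfers the estimates to the stochastic iterates. Section~\ref{sec:separation} proves the lower bound and the separation theorem. Sections~\ref{sec:rates}--\ref{sec:single} treat common schedules, cumulative error, and the single-memory controller.

\paragraph{Scope}
All results concern the class $\cP_R$ and the learner \eqref{eq:sgd}. The lower bounds do not apply to methods that change the primal update, report an averaged iterate, or use gradient information in the multiplier update. We write $\cW_k$ for the supremum of $\E\err(x_k)$ over $\cP_R$ under Algorithm~\ref{alg:main}, so $\cV_k\le\cW_k$. Unless stated otherwise, $C$ denotes an absolute constant. The notation $\widetilde\Theta$ hides powers of $\log T$ at fixed $R$.

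\subsection{Energy Identities and the Error Bound}
\label{sec:energy}

\begin{lemma}[Energy identities]
\label{lem:energy}
Let $z(\cdot)$ and $z'(\cdot)$ be trajectories of the flow. Put $s(r)=s(z(r))$ and $D=\sum_j\omega_j\|\dot d^j\|^2$.
\begin{enumerate}
\item[(i)] $\|z(t)-z'(t)\|^2+2\int_0^t\sum_j\omega_j\|d^j-d'^j\|^2\,dr\le\|z(0)-z'(0)\|^2$.
\item[(ii)] $2\int_{r_1}^{r_2}D\,dr\le s(r_1)^2-s(r_2)^2$ for $0\le r_1\le r_2$.
\item[(iii)] $|\cL(z)-\cL(z')|\le(s(z)+s(z'))\|z-z'\|$ for all $z,z'\in\cZ$.
\item[(iv)] $\frac{d}{dr}\cL(z(r))=2\|\dot q\|^2-s(r)^2$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:monotone} gives (i). For (ii), apply (i) to $z(r_1+\cdot)$ and $z(r_1+h+\cdot)$, divide by $h^2$, and let $h\downarrow0$, using (F2) and Fatou's lemma.

For $a\in\cA z$ and $a'\in\cA z'$, adding and subtracting $\cL(x',q)$ gives
\begin{equation}
\label{eq:saddle}
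\cL(z)-\cL(z')\le\langle a_x,x-x'\rangle-\langle a'_q,q-q'\rangle .
\end{equation}
Choosing least-norm elements and exchanging the two points proves (iii). Next apply \eqref{eq:saddle} to $z(r+h)$ and $z(r)$ in both orders. Since $\cA^0z(r)$ is right-continuous, the right derivative of the locally Lipschitz function $\cL(z(r))$ equals $-\|\dot x\|^2+\|\dot q\|^2$. This is (iv), because $s^2=\|\dot x\|^2+\|\dot q\|^2$.
\end{proof}

\begin{lemma}[Speed controls the error]
\label{lem:error}
For $z=(x,q)\in\cZ$ and $y\in\cX$,
\begin{align}
\err(x)&\le3\sqrt\ell\,\bigl(R+\|z-z^\star\|\bigr)\,s(z),\label{eq:errspeed}\\
\err(x)&\le\err(y)+2\bigl(R+\|x-x^\star\|\bigr)\|x-y\|.\label{eq:errlip}
\end{align}
\end{lemma}

\begin{proof}
Write $\cA^0z$ in the form \eqref{eq:operator}. Its last $\ell+1$ blocks sum to $\nu-c(x)$, so $\|c(x)-\nu\|\le\sqrt{\ell+1}\,s(z)$. Since $\nu\le0$ and $\langle\nu,\lambda\rangle=0$,
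\[
\|[c(x)]_+\|\le\sqrt{\ell+1}\,s(z),\qquad
-\langle\lambda,c(x)\rangle\le\sqrt{\ell+1}\,\|\lambda\|\,s(z).
\]
The subgradient inequality and $\langle\lambda,c(x^\star)\rangle\le0$ give $f(x)-f(x^\star)\le\langle a_x,x-x^\star\rangle-\langle\lambda,c(x)\rangle$. Adding the bounds and using $\|\lambda\|\le R+\|z-z^\star\|$ proves \eqref{eq:errspeed}. By (A3), $f$ has a subgradient at $x$ of norm at most $R+\|x-x^\star\|$. Together with (A2), this proves \eqref{eq:errlip}.
\end{proof}

\subsection{Smoothing by the Memory Bank}
\label{sec:smoothing}

The next estimate is the core of the upper bound. Up to logarithms, a perturbation of size $\delta$ adds only $\delta/t$ to the speed after time $t$. The reference speed $s(z')$ appears with coefficient exactly one, which lets us apply the estimate across all scales without a growing constant.

\begin{proposition}[Smoothing estimate]
\label{prop:smoothing}
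For all $z,z'\in\cZ$, $1\le i\le\ell$, and $t\ge8\ell^2/\omega_i$,
\[
s(S_tz)\le s(z')+17\sqrt\ell\,\omega_i\|z-z'\|+e^{-\ell}s(z).
\]
\end{proposition}

\begin{proof}
Put $b=s(z')$, $s_0=s(z)$, and $\delta=\|z-z'\|$. Unprimed quantities are evaluated along $S_rz$ and primed quantities along $S_rz'$. We may assume $s(S_tz)>b$. Speeds are nonincreasing, so $s_0\ge s(r)>b\ge s'(r)$ on $[0,t]$. By Lemma~\ref{lem:energy}(i), the two trajectories stay within distance $\delta$.

\proofstep{Step 1: decomposition of the speed at scale $i$}
Let $p_j=\omega_jd^j=\dot u^j$ and $B_j=\omega_j\|d^j\|^2$. Since $\dot\lambda=p_j+\dot d^j$, every $j$ satisfies
\[
\|\dot\lambda\|^2=\|p_j\|^2+\dot B_j+\|\dot d^j\|^2
\]
almost everywhere. In $\|\dot q\|^2=\|\dot\lambda\|^2+\sum_j\|p_j\|^2$, use this identity to eliminate $\|p_j\|^2$ for $j<i$. Then use it with $j=i$ to eliminate the resulting term $i\|\dot\lambda\|^2$. Lemma~\ref{lem:energy}(iv) gives
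\begin{equation}
\label{eq:decomposition}
s^2=\dot\Phi+U+H,
\end{equation}
where
\[
\Phi=-\cL+2iB_i-2\sum_{j<i}B_j,\qquad
U=2i\|p_i\|^2+2\sum_{j\ge i}\|p_j\|^2,\qquad
H=2i\|\dot d^i\|^2-2\sum_{j<i}\|\dot d^j\|^2 .
\]
Thus $U$ involves only the slow memories $j\ge i$, and $H$ involves only the fast memories $j\le i$.

\proofstep{Step 2: pointwise bounds}
We have $|B_j-B_j'|\le(\|p_j\|+\|p_j'\|)\|d^j-d'^j\|\le\sqrt2\,(s+b)\delta$. With Lemma~\ref{lem:energy}(iii), this gives
\begin{equation}
\label{eq:Phi}
|\Phi-\Phi'|\le7\ell\,(s+b)\,\delta .
\end{equation}
Let $\Lambda^2=\sum_j\omega_j\|d^j-d'^j\|^2$, so that $\int_0^t\Lambda^2\le\delta^2/2$. Since $\sum_j\|p_j\|^2\le s^2$, $\sum_j\|p'_j\|^2\le b^2$, and $\sum_{j\ge i}\|p_j-p_j'\|^2\le\omega_i\Lambda^2$,
\begin{equation}
\label{eq:U}
|U-U'|\le4\ell\sqrt{\omega_i}\,(s+b)\,\Lambda .
\end{equation}
Finally, put $h=2\ell/\omega_i$. Since $\omega_j\ge\omega_i$ for $j\le i$, we have $|H|\le hD$ and $|H'|\le hD'$.

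\proofstep{Step 3: weighted integration}
Let $\chi$ be the probability density on $[0,t]$ proportional to $e^{-|r-t/2|/h}$. Since $t\ge4\ell h$, its normalizing constant is at least $h$. Therefore
\[
\chi\le1/h,\qquad |\dot\chi|=\chi/h\ \text{ a.e.},\qquad \chi(0)=\chi(t)\le e^{-2\ell}/h .
\]
Put $\sigma=(\int\chi s^2)^{1/2}$. Then $s(t)\le\sigma$ and $\int\chi(s+b)\le(\int\chi(s+b)^2)^{1/2}\le\sigma+b$. Integration by parts and \eqref{eq:Phi} give
\begin{equation}
\label{eq:int1}
\int\chi\,(\dot\Phi-\dot\Phi')\le14e^{-2\ell}\omega_i\delta s_0+\tfrac72\,\omega_i\delta(\sigma+b).
\end{equation}
The Cauchy--Schwarz inequality and \eqref{eq:U} give
\begin{equation}
\label{eq:int2}
\int\chi\,(U-U')\le4\ell\sqrt{\omega_i}\,(\sigma+b)\frac{\delta}{\sqrt{2h}}=2\sqrt\ell\,\omega_i\delta(\sigma+b).
\end{equation}

Now define $W=s^2-b^2$ and $W'=b^2-s'^2$. Both are nonnegative, monotone, and right-continuous on $[0,t]$, and $W(0)+W'(t)\le s_0^2$. By Lemma~\ref{lem:energy}(ii), $2D\,dr\le-dW$ and $2D'\,dr\le dW'$ as measures on $(0,t]$. A further integration by parts yields
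\begin{equation}
\label{eq:int3}
\int\chi\,(H-H')\le\frac h2\int\chi\,(-dW)+\frac h2\int\chi\,dW'
\le\frac12e^{-2\ell}s_0^2+\frac12\int\chi\,(W+W').
\end{equation}

\proofstep{Step 4: absorption}
Subtract the primed version of \eqref{eq:decomposition} from the unprimed one and integrate against $\chi$. The left side is $\int\chi(W+W')$, half of which absorbs the last term of \eqref{eq:int3}. Since $\int\chi(W+W')\ge\sigma^2-b^2$, the bounds \eqref{eq:int1}--\eqref{eq:int3} give
\[
\sigma^2-b^2\le11\sqrt\ell\,\omega_i\delta\,(\sigma+b)+e^{-2\ell}(s_0+14\omega_i\delta)^2 .
\]
For nonnegative numbers, $\sigma^2-b^2\le A(\sigma+b)+B^2$ means $(\sigma-b-A)(\sigma+b)\le B^2$, and hence $\sigma\le b+A+B$. The claim follows from $s(t)\le\sigma$ and $14e^{-\ell}\le6$.
\end{proof}

\subsection{Last-Iterate Bound for Admissible Schedules}
\label{sec:upper}

\begin{lemma}[Moments and tracking]
\label{lem:tracking}
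For an admissible schedule there is $M\le CR\sqrt\ell$ such that the iterates \eqref{eq:loop} satisfy $\|\hat F_k\|_{L^2}\le M$ for $k<T$ and $R+\|z_k-z^\star\|_{L^2}\le M$ for $k\le T$. Moreover, for $0\le n<k\le T$,
\[
\|z_k-S_{\tau_{n,k}}z_n\|_{L^2}\le M\sqrt{2Q_{n,k}} .
\]
\end{lemma}

\begin{proof}
\proofstep{Step 1: moments}
Let $\Delta_k=\|z_k-z^\star\|$. We have $\|d_k^j\|\le\sqrt2\Delta_k$ and $\sum_j\omega_j\le1$, while $\|\lambda_k\|$ and $\|c(x_k)\|$ are at most $R+\Delta_k$. By (A3),
\[
\E_k\|\hat F_k\|^2\le(4R+6\Delta_k)^2\le52(R^2+\Delta_k^2).
\]
The projection is nonexpansive and $\langle F_k,z_k-z^\star\rangle\ge0$. Hence
\[
\E[R^2+\Delta_{k+1}^2]\le(1+52\alpha_k^2)\,\E[R^2+\Delta_k^2].
\]
The moment bounds follow from $\Delta_0^2\le(\ell+2)R^2$ and $Q_{0,T}\le1$.

\proofstep{Step 2: tracking}
Let $y(r)=S_{r-t_n}z_n$ and $y_j=y(t_j)\in\cZ$. This curve is determined by $z_n$, and its speed is at most $s(z_n)\le\|F_n\|$. For $n\le j<k$,
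\[
\E_j\|z_{j+1}-y_{j+1}\|^2\le\|z_j-y_{j+1}\|^2-2\alpha_j\langle F_j,z_j-y_{j+1}\rangle+\alpha_j^2\,\E_j\|\hat F_j\|^2 .
\]
Monotonicity, applied to $-\dot y(r)\in\cA y(r)$ and $F_j\in\cA z_j$, gives
\[
\|z_j-y_{j+1}\|^2\le\|z_j-y_j\|^2+2\int_{t_j}^{t_{j+1}}\langle F_j,z_j-y(r)\rangle\,dr .
\]
The two terms that are linear in $F_j$ combine to $2\int_{t_j}^{t_{j+1}}\langle F_j,y_{j+1}-y(r)\rangle\,dr\le\alpha_j^2\|F_j\|\|F_n\|$. Thus $\E\|z_j-y_j\|^2$ grows by at most $2M^2\alpha_j^2$ at step $j$. Summing from $j=n$ completes the proof.
\end{proof}

\begin{theorem}[Last-iterate bound]
\label{thm:upper}
For every problem in $\cP_R$, every admissible schedule, and every $1\le k\le T$, Algorithm~\ref{alg:main} satisfies
\[
\E\err(x_k)\le CR^2\ell^5\Bigl(\frac1{1+t_k}+\Gamma_k\Bigr).
\]
\end{theorem}

\begin{proof}
\proofstep{Step 1: geometric windows}
Put $\vartheta_i=8\ell^22^i$ and $k_0=k$. For $i=1,2,\ldots,\ell$, let $k_i$ be the largest index with $t_{k_{i-1}}-t_{k_i}\ge\vartheta_i$, and stop if there is none. Let $k_I$ be the last index defined. All stepsizes are at most one, so
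\begin{equation}
\label{eq:windows}
1+t_k-t_{k_i}\le1+\sum_{j=1}^i(\vartheta_j+1)\le3\vartheta_i\qquad(0\le i\le I).
\end{equation}
If $I<\ell$, then $t_{k_I}<\vartheta_{I+1}$, and hence $1+t_k\le5\vartheta_I$. Also, $t_k\le\sqrt T$ gives $2^{-\ell}\le2/(1+t_k)$. In every case,
\begin{equation}
\label{eq:lastscale}
e^{-\ell}\le2^{-I}\le\frac{40\ell^2}{1+t_k}.
\end{equation}
If $I=0$, then \eqref{eq:errlip} with $y=x^\star$ gives $\E\err(x_k)\le2M^2$, and \eqref{eq:lastscale} finishes the proof. Assume $I\ge1$.

\proofstep{Step 2: reference points}
For $1\le i\le I$, let $y_i\in\cZ$ be the result of running the flow from $z_{k_i}$ for time $t_{k_{i-1}}-t_{k_i}$. Put $y_{I+1}=z^\star$. By Lemma~\ref{lem:tracking}, the definition of $\Gamma_k$, and \eqref{eq:windows},
\begin{equation}
\label{eq:references}
\|z_{k_{i-1}}-y_i\|_{L^2}\le3\sqrt2\,M\vartheta_i\Gamma_k\quad(1\le i\le I),
\qquad
\|z_{k_I}-y_{I+1}\|_{L^2}\le M .
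\end{equation}

\proofstep{Step 3: chaining the speeds}
Apply Proposition~\ref{prop:smoothing} on each sample path, at scale $i$, with $z=z_{k_i}$ and $z'=y_{i+1}$:
\[
s(y_i)\le s(y_{i+1})+17\sqrt\ell\,2^{-i}\|z_{k_i}-y_{i+1}\|+e^{-\ell}\|F_{k_i}\|.
\]
Sum over $1\le i\le I$ and use $s(z^\star)=0$. Since $2^{-i}\vartheta_{i+1}=16\ell^2$, the bounds \eqref{eq:lastscale} and \eqref{eq:references} give
\[
\|s(y_1)\|_{L^2}\le CM\ell^{7/2}\Bigl(\frac1{1+t_k}+\Gamma_k\Bigr).
\]

\proofstep{Step 4: return to the iterate}
The flow fixes $z^\star$ and is nonexpansive, so $R+\|y_1-z^\star\|_{L^2}\le M$. Use \eqref{eq:errlip} to compare $x_k$ with the primal block of $y_1$, and apply \eqref{eq:errspeed} at $y_1$. By the Cauchy--Schwarz inequality,
\[
\E\err(x_k)\le3\sqrt\ell\,M\|s(y_1)\|_{L^2}+2M\|z_k-y_1\|_{L^2}
\le CM^2\ell^4\Bigl(\frac1{1+t_k}+\Gamma_k\Bigr).
\]
Finally, $M^2\le CR^2\ell$.
\end{proof}

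\subsection{Lower Bound and Separation Theorem}
\label{sec:separation}

For $0<\epsilon\le1$, consider the linear program
\begin{equation}
\label{eq:lp}
\min_{(v,w)\in\R\times\R_+}\ -v+\epsilon w\qquad\text{s.t.}\qquad v\le0,
\end{equation}
with $x_0=(0,1)$ and the oracle
\[
\hat g_k=(-1-\zeta_k,\ \epsilon-\zeta_k'),\qquad \hat c_k=v_k+\eta_k,\qquad \widehat J_k=(1,0).
\]
Here all $\zeta_k,\zeta_k',\eta_k$ are independent standard Gaussians. This problem lies in $\cP_2\subseteq\cP_R$, with $x^\star=(0,0)$ and $u^\star=1$. The learner becomes
\begin{equation}
\label{eq:lpdynamics}
v_{k+1}=v_k+\alpha_k(1-\lambda_k)+\alpha_k\zeta_k,\qquad
w_{k+1}=[w_k-\epsilon\alpha_k+\alpha_k\zeta_k']_+ .
\end{equation}
Its error satisfies
\begin{equation}
\label{eq:lperror}
\err(v,w)=[-v+\epsilon w]_++[v]_+\ge\max\{|v|,\epsilon w\}.
\end{equation}
Let $\cY_k$ be the sigma-field generated by the controller's seed and $\hat c_0,\ldots,\hat c_{k-1}$.

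\begin{lemma}[Estimation limit]
\label{lem:kalman}
On problem \eqref{eq:lp}, every controller satisfies $\E[\,|v_k|\mid\cY_k]\ge\sqrt{2P_k/\pi}$. This remains true if each $\alpha_k$ is $\cY_{k+1}$-measurable, with $P_k$ computed from the realized stepsizes.
\end{lemma}

\begin{proof}
We show by induction that $v_k$ is conditionally Gaussian given $\cY_k$, with variance $P_k$. This holds for $k=0$. After $v_k+\eta_k$ is observed, the conditional law is Gaussian with variance $P_k/(1+P_k)$. Given $\cY_{k+1}$, the term $\alpha_k(1-\lambda_k)$ is a known shift, and $\alpha_k\zeta_k$ adds independent Gaussian noise of variance $\alpha_k^2$. This completes the induction. A Gaussian variable of variance $P$ has expected absolute value at least $\sqrt{2P/\pi}$, whatever its mean.
\end{proof}

\begin{lemma}[Window bound for the Kalman variance]
\label{lem:riccati}
For $0\le n<k\le T$,
\[
P_k\ge\frac{Q_{n,k}}{1+(k-n)Q_{n,k}} .
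\]
\end{lemma}

\begin{proof}
Put $Q=Q_{n,k}$. We prove $P_j\ge Q_{n,j}/(1+(j-n)Q)$ for $n\le j\le k$. The case $j=n$ is trivial. Since $P\mapsto P/(1+P)$ is increasing, the bound at $j<k$ implies
\[
P_{j+1}\ge\frac{Q_{n,j}}{1+(j-n)Q+Q_{n,j}}+\alpha_j^2\ge\frac{Q_{n,j+1}}{1+(j+1-n)Q}. \qedhere
\]
\end{proof}

\begin{theorem}[Separation theorem for multiplier control]
\label{thm:main}
Let $R\ge2$ and $1\le k\le T$. For every admissible $\kappa$-regular schedule,
\[
\frac16\Bigl(\frac1{1+t_k}+\sqrt{P_k}\Bigr)
\ \le\ \cV_k\ \le\ \cW_k\ \le\
CR^2\ell^5\Bigl(\frac1{1+t_k}+\sqrt{\kappa P_k}\Bigr).
\]
The first inequality holds for every schedule, whether or not it is admissible or regular.
\end{theorem}

\begin{proof}
\proofstep{Step 1: lower bound}
Take $\epsilon=1/(2(1+t_k))$ in \eqref{eq:lp}. By \eqref{eq:lpdynamics}, $\E w_k\ge1-\epsilon t_k\ge1/2$. Lemma~\ref{lem:kalman} and \eqref{eq:lperror} show that every controller satisfies
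\[
\E\err(x_k)\ge\max\Bigl\{\frac1{4(1+t_k)},\ \sqrt{2P_k/\pi}\Bigr\}.
\]
The first inequality follows because $4+\sqrt{\pi/2}\le6$.

\proofstep{Step 2: upper bound}
Let $n<k$. If $t_n<t_k/2$, admissibility gives $\sqrt{Q_{n,k}}/(1+\tau_{n,k})\le2/(1+t_k)$. Otherwise, Lemma~\ref{lem:riccati} and regularity give
\[
P_k\ge\frac{Q_{n,k}}{1+\kappa\tau_{n,k}^2}\ge\frac{Q_{n,k}}{\kappa(1+\tau_{n,k})^2}.
\]
Hence $\Gamma_k\le2/(1+t_k)+\sqrt{\kappa P_k}$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{proposition}[Regular schedules]
\label{prop:regular}
\leavevmode
\begin{enumerate}
\item[(i)] If the stepsizes are positive, $\log\alpha_n$ is concave in $n$, and $\max_n\alpha_n/\min_n\alpha_n\le e^B$, then the schedule is $9(1+B)$-regular.
\item[(ii)] If $\alpha_n=a(n+1)^{-p}$ with $a>0$ and $0\le p<1$, then the schedule is $\kappa$-regular with $\kappa$ depending only on $p$.
\end{enumerate}
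\end{proposition}

\begin{proof}
Let $\bar\alpha$ be the largest stepsize in the window $n,\ldots,k-1$. Since $Q_{n,k}\le\bar\alpha\tau_{n,k}$, it suffices to show $(k-n)\bar\alpha\le\kappa\tau_{n,k}$.

(i) One end of the window lies at distance $L\ge(k-n-1)/2$ from the maximizer. By concavity, the stepsizes within distance $L/(1+B)$ of the maximizer in that direction are at least $\bar\alpha/e$. Their number is at least $\max\{1,L/(1+B)\}\ge(k-n)/(3(1+B))$. The claim follows from $3e\le9$.

(ii) We have $t_n\le an^{1-p}/(1-p)$ and $t_k\ge ak^{1-p}$. Thus $t_n\ge t_k/2$ bounds $k/n$ in terms of $p$. The stepsizes in the window are therefore within a bounded factor of each other.
\end{proof}

Part (i) covers constant, linear, cosine, and exponential schedules, including those preceded by a linear warm-up and a plateau. When the ratio of the largest to the smallest stepsize is polynomial in $T$, it gives $\kappa=O(\log T)$. For such admissible schedules, Theorem~\ref{thm:main} is tight up to powers of $\log T$.

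\begin{remark}[Some regularity is needed]
Take $n$ steps of size $n^{-1/2}$, followed by $n$ steps of size zero. At $k=2n$ we have $P_k\le1/n$, so the expression \eqref{eq:law} is $O(n^{-1/2})$. However, $x_{2n}=x_n$, and Lemma~\ref{lem:riccati} with a window of length $\lceil\sqrt n\rceil$ gives $\cV_{2n}=\cV_n=\Omega(n^{-1/4})$. In this example the controller keeps learning the constraint value but can no longer act on it.
\end{remark}

\subsection{Rates for Common Schedules}
\label{sec:rates}

\begin{corollary}[Final-iterate exponents]
\label{cor:rates}
\leavevmode
\begin{enumerate}
\item[(i)] Let $r\ge0$, and let $\psi:[0,1)\to(0,1]$ satisfy $K^{-1}(1-y)^r\le\psi(y)\le K(1-y)^r$. For $\alpha_n=a\psi(n/T)$ and every $a>0$,
\[
\cV_T\ge C^{-1}T^{-\frac{r+1}{2r+3}}.
\]
For $a=T^{-(r+2)/(2r+3)}$, we have $\cW_T\le CR^2\ell^5T^{-(r+1)/(2r+3)}$. Here $C$ depends only on $r$ and $K$.
\item[(ii)] Every schedule has $\cV_T\ge C^{-1}T^{-1/2}$. For $\alpha_n=a(1-a^2)^n$ with $a^2=(\log T)/T$, we have $\cW_T\le CR^2\ell^6T^{-1/2}$.
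\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $A=T^{(r+1)/(2r+3)}$, and first take $a=A/T$. Since $A^2\le T$, the schedule is admissible, and $t_T\asymp A$. On the window of the last $j$ steps,
\[
\tau_{T-j,T}\asymp aj^{r+1}T^{-r}=(j/A^2)^{r+1},\qquad Q_{T-j,T}\asymp\tau_{T-j,T}^2/j .
\]
Therefore $\Gamma_T\le C\max_jj^{-1/2}\min\{1,(j/A^2)^{r+1}\}\le C/A$, and Theorem~\ref{thm:upper} gives the upper bound. Lemma~\ref{lem:riccati} with $j=\lceil A^2\rceil$ gives $P_T\ge1/(CA^2)$. By monotonicity of $P_T$, this also holds for every larger $a$. For every smaller $a$, we have $1+t_T\le CA$. The lower bound in Theorem~\ref{thm:main} covers both cases.

(ii) If $t_T\le1$, then $\cV_T\ge1/12$. Otherwise $Q_{0,T}\ge1/T$, and Lemma~\ref{lem:riccati} gives $P_T\ge1/(2T)$. This proves the lower bound.

For any $0<a<1$, the exponential schedule has $Q_{0,T}\le1/(2-a^2)\le1$ and $t_k\ge\frac12\min\{ak,1/a\}$. Extend its formula to $n=T$. Then $\alpha_n=\alpha_k+a^2\tau_{n,k}$, so $Q_{n,k}\le(\alpha_k+a^2\tau_{n,k})\tau_{n,k}$. It follows that
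\begin{equation}
\label{eq:exponential}
\frac1{1+t_k}+\Gamma_k\le\frac2{ak}+3a+\sqrt{\alpha_k}\qquad(1\le k\le T).
\end{equation}
For $a^2=(\log T)/T$ we have $\alpha_T\le1/T$, and Theorem~\ref{thm:upper} applies.
\end{proof}

The cases $r=0,1,2$ give the first three rows of Table~\ref{tab:rates}. The obstruction has a simple form for any schedule. If $\cV_T\le\varepsilon$, then $P_T\le36\varepsilon^2$, and Lemma~\ref{lem:riccati} forces $Q_{T-j,T}\le72\varepsilon^2$ for all $j\le\min\{T,1/(72\varepsilon^2)\}$. Thus a run that reaches accuracy $\varepsilon$ must end with about $\varepsilon^{-2}$ steps of root-mean-square size $O(\varepsilon^2)$.

\subsection{Cumulative Error without Cancellation}
\label{sec:cumulative}

When every iterate is deployed, the relevant cost is $\sum_k\err(x_k)$. In this sum, slack in one round does not offset a violation in another.

\begin{theorem}[Optimal cumulative error]
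\label{thm:cumulative}
With $\alpha_n=a(1-a^2)^n$ and $a=T^{-2/5}$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{k=1}^T\E\err(x_k)\le CR^2\ell^5\,T^{3/5}
\]
on every problem in $\cP_R$. Conversely, let $T$ exceed an absolute constant and take $\epsilon=T^{-2/5}$ in \eqref{eq:lp}. Then every controller has $\sum_{k=1}^T\E\err(x_k)\ge C^{-1}T^{3/5}$, even if it also chooses each $\alpha_k\ge0$ from its seed and $\hat c_0,\ldots,\hat c_k$.
\end{theorem}

\begin{proof}
For the upper bound, sum \eqref{eq:exponential}, use $\sum_k\sqrt{\alpha_k}\le2a^{-3/2}$, and apply Theorem~\ref{thm:upper}. For the lower bound, put
\[
\beta_k=\min\{\alpha_k,\epsilon\},\qquad
\mathcal E=\Bigl\{\sum_{k<T}\beta_k\le\frac1{2\epsilon}\Bigr\}\in\cY_T .
\]

\proofstep{Step 1: optimization cost on $\mathcal E$}
The variables $\zeta_k'$ do not affect the observations, so they are independent of $\cY_T$. Condition on $\cY_T$, suppose that $\mathcal E$ holds, and fix $1\le k\le T$. Since $\epsilon\alpha_j\le\epsilon\beta_j+\alpha_j^2$, we have $\epsilon\tau_{n,k}\le\frac12+Q_{n,k}$ for all $n\le k$. By \eqref{eq:lpdynamics}, for each $n<k$,
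\[
w_k\ge w_n-\epsilon\tau_{n,k}+\sqrt{Q_{n,k}}\,Z,
\]
where $Z$ is conditionally standard Gaussian.

If $Q_{0,k}\le1$, take $n=0$. Then $w_k\ge1/2$ whenever $Z\ge1$. Otherwise, take the largest $n$ with $Q_{n,k}>1$. Then
\[
\epsilon\tau_{n,k}\le\alpha_n+\epsilon\tau_{n+1,k}\le\sqrt{Q_{n,k}}+\tfrac32 .
\]
Since $w_n\ge0$, we get $w_k\ge1/2$ whenever $Z\ge3$. By \eqref{eq:lperror},
\begin{equation}
\label{eq:cost1}
\sum_{k=1}^T\E\err(x_k)\ge C^{-1}T\epsilon\,\mathbb P(\mathcal E).
\end{equation}

\proofstep{Step 2: estimation cost outside $\mathcal E$}
Let $\tilde P_k$ solve the recursion in \eqref{eq:law} with $\beta_k$ in place of $\alpha_k$. By induction, $\tilde P_k\le P_k$ and $\tilde P_k\le2\epsilon$. Put $G_k=\tilde P_k+1/T$. Then
\[
\beta_k^2=\tilde P_{k+1}-\tilde P_k+\frac{\tilde P_k^2}{1+\tilde P_k}\le G_{k+1}-G_k+\tilde P_kG_{k+1}.
\]
Using $1-1/y\le\log y$, we obtain
\[
2\beta_k\le G_{k+1}+\frac{\beta_k^2}{G_{k+1}}\le G_{k+1}+\tilde P_k+\log\frac{G_{k+1}}{G_k}.
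\]
Summation gives $2\sum_{k<T}\beta_k\le2\sum_{k=1}^T\tilde P_k+1+\log(1+2T)$. Outside $\mathcal E$ and for large $T$, this implies $\sum_k\tilde P_k\ge1/(4\epsilon)$. Since $\sqrt{P_k}\ge\tilde P_k/\sqrt{2\epsilon}$, Lemma~\ref{lem:kalman} and \eqref{eq:lperror} yield
\begin{equation}
\label{eq:cost2}
\sum_{k=1}^T\E\err(x_k)\ge\sqrt{2/\pi}\ \E\sum_{k=1}^T\sqrt{P_k}\ge C^{-1}\epsilon^{-3/2}\,\bigl(1-\mathbb P(\mathcal E)\bigr).
\end{equation}
Both $T\epsilon$ and $\epsilon^{-3/2}$ equal $T^{3/5}$. Adding \eqref{eq:cost1} and \eqref{eq:cost2} completes the proof.
\end{proof}

\subsection{Comparison with a Single Fixed-Gain Memory}
\label{sec:single}

The backbone of \citet{rcml} uses $\lambda_n=[u_n+\rho\hat c_n]_+$ and $u_{n+1}=u_n+\theta\alpha_n(\lambda_n-u_n)$. With fixed gains, it damps slow oscillations too weakly to attain \eqref{eq:law}, even without noise.

\begin{proposition}[Limit of the single-memory backbone]
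\label{prop:single}
Fix $\rho,\theta>0$ and $u_0=1$. For every schedule and every $k\le T$, there is a noiseless one-variable linear program in $\cP_2$ on which this backbone has
\[
\err(x_k)\ge C^{-1}(1+t_k)^{-1/2},
\]
where $C$ depends only on $\rho$ and $\theta$. For admissible schedules, this is $\Omega(k^{-1/4})$.
\end{proposition}

\begin{proof}
Let $a^2=1/((1+4\rho)(1+t_k))$, $\gamma=\sqrt{\rho\theta}$, and $\delta=1/(6(1+\gamma+\rho))$. Take $\cX=\R$, $c(x)=ax$, and $f(x)=-u^\star ax$, with $u^\star$ chosen below. Put $y_n=(u_n-u^\star)/\gamma$. While the pressure is positive,
\[
x_{n+1}=x_n-\alpha_na(\gamma y_n+\rho ax_n),\qquad y_{n+1}=y_n+\alpha_na\gamma x_n .
\]
Each step multiplies $x_n^2+y_n^2$ by at least $1-2\rho a^2\alpha_n$, and the product of these factors over $n<k$ is at least $1/2$. We can therefore solve this linear recursion backward from $(x_k,y_k)=(\delta,0)$, and all earlier states have norm at most $\sqrt2\delta$. Use the resulting $x_0$, and set $u^\star=1-\gamma y_0\in[3/4,5/4]$. Then $u_n+\rho ax_n\ge1/2$ for all $n\le k$, so the backbone follows the linear recursion. Hence $\err(x_k)\ge a\delta$. Admissibility gives $t_k\le\sqrt k$.
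\end{proof}

\subsection{Summary of the Theoretical Findings}

On the convex class $\cP_R$, the memory bank gives the primal--dual flow a smoothing estimate at every scale. This yields a last-iterate bound for all admissible schedules. For regular schedules, the bound matches the Kalman limit up to $\sqrt\kappa$ and logarithms, so one controller is near-optimal at all iterations. With suitably chosen exponential decay, it reaches final error $\widetilde O(T^{-1/2})$ or cumulative error $\widetilde O(T^{3/5})$. Neither exponent can be improved within the interface.

\section{Conclusion}

For convex problems and admissible regular schedules, we have identified how well projected SGD can be controlled through its multipliers. Up to logarithms and the regularity constant, the answer is the sum of an optimization error and a scalar filtering error, and a bank of residual-driven memories attains it. A better worst-case exponent must therefore come from the schedule, the primal optimizer, or additional information for the controller.

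The analysis has several limitations. The absolute constants and the factor $\ell^5$ are large, the dependence on $R$ and on the individual noise levels is not claimed to be sharp, and we report no experiments. For irregular schedules, our upper and lower bounds need not match. Finally, the proofs rely on convexity and on the Euclidean SGD update. The corresponding limits for momentum, adaptive preconditioning, and nonconvex models are not addressed here.

\end{document}
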